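\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Csc{\mathcal{C}}
\def\Fsc{\mathcal{F}}
\def\Gsc{\mathcal{G}}
\def\Hsc{\mathcal{H}}
\def\Nsc{\mathcal{N}}
\def\Rsc{\mathcal{R}}
\def\Ssc{\mathcal{S}}
\def\Tsc{\mathcal{T}}
\def\Phat{\widehat{P}}
\def\Pbar{\overline{P}}
\def\mhat{\widehat{m}}
\def\what{\widehat{w}}
\def\one{\mathbf{1}}
\def\ii{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
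\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\providecommand{\keywords}[1]{{\small\textit{Keywords:} #1}}

\begin{document}

\title{Comparison of Regression Functions Without Overlap:\\ Tree Ensembles and Shallow Networks\\ under Gaussian Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Machine-learning-assisted tests for the equality of two regression functions typically assume that the covariate distributions overlap, or that a fit from one population stays accurate on the other. In high dimensions overlap usually fails. We determine what remains possible when the covariates are Gaussian, the errors are sub-Gaussian, and the regression functions lie in a known $\ell_1$-ball of boosted trees or one-hidden-layer networks. Let the two means be at bounded Mahalanobis distance, and let the eigenvalues $\lambda_j$ of $\Sigma_1^{-1}\Sigma_2$ lie in $[1/M,M]$. Suppose first that $\sum_j|\lambda_j-1|^q$ is bounded for some $q\ge2$; for $q>2$ this allows asymptotically singular distributions. For trees of fixed depth, sample size $n$ and dimension $n\le p\le\exp(n^{o(1)})$, the minimax separation rate is $n^{-1/\max(q,M)+o(1)}$ in a Gaussian kernel norm and $n^{-1/\max(4,q,2M)+o(1)}$ in $L^2$. Without the summability condition, for networks with $\log n/\log p\to\infty$ and $\log\log n=o(\log p)$, both rates are $\rho^{\{1+o(1)\}\log n/\log p}$, where $\rho=(M-1)/(M+1)$. In that regime we also find the strictly faster rate for constant shifts. The tests do not use the covariance matrices, and they control the level in finite samples for arbitrary covariate distributions. The proofs rest on a dimension-free interpolation inequality obtained from Gaussian measures with complex covariance.
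\end{abstract}
\keywords{Comparison of regression functions; Covariate shift; Extrapolation; High dimensionality; Minimax testing.}

\section{Introduction}
Let $\{(Y_i^{(l)},X_i^{(l)})\}_{i=1}^n$, $l=1,2$, be two independent random samples with real responses and covariates in $\R^p$. Write $P_l$ for the law of $X^{(l)}$, $m^{(l)}(x)=\E(Y^{(l)}\mid X^{(l)}=x)$, and $\varepsilon^{(l)}=Y^{(l)}-m^{(l)}(X^{(l)})$. The problem is to test
\begin{equation}\label{eq:null}
H_0:m^{(1)}=m^{(2)}\quad\text{versus}\quad H_a:m^{(1)}\ne m^{(2)}
\end{equation}
when $P_1$ and $P_2$ are unknown and different. The answer decides whether two data sources may be pooled, whether a fitted model may be reused, and, under unconfoundedness, whether a treatment has any effect on the conditional mean.

To escape the curse of dimensionality, \citet{yan2025} fit each regression function by machine learning, evaluate the fit on the other sample, and apply a kernel test to the resulting residuals. Their theory allows $p$ to diverge. Its key hypothesis, their Assumption 3, is that
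\begin{equation}\label{eq:cross}
\|\mhat^{(1)}-m^{(1)}\|_{L^2(P_2)}=o_p(n^{-1/4}),
\end{equation}
and likewise with the samples exchanged. When the density ratio is bounded, (\ref{eq:cross}) is an ordinary rate condition. But a bounded density ratio is very restrictive in high dimensions \citep{damour2021}. The simulations of \citet{yan2025}, for example, use $P_1=\Nsc(0,I_p)$ and $P_2=\Nsc(0,\Sigma)$ with $\Sigma_{ij}=0.3^{|i-j|}$, and the total variation distance between these laws tends to one with $p$. Condition (\ref{eq:cross}) then asks the learner to be accurate on a region where it has no data. Can any learner do this? If not, can the regression functions still be compared, and how precisely?

Earlier work does not settle these questions for the classes that boosting and shallow networks fit. The orthogonal kernel test of \citet{sun2026} avoids extrapolation and attains the root-$n$ rate in a fixed Gaussian regression model. Its discrepancy, however, carries an overlap weight that vanishes as the populations separate. Optimal rates for kernel regression under covariate shift are known when the density ratio is bounded or has a bounded second moment \citep{ma2023}. \citet{hanneke2019} replace the density ratio by a transfer exponent, whose value is an assumption. \citet{dong2023} prove extrapolation results for additive models. \citet{kalavasis2024} prove transfer inequalities for low-degree polynomials, with constants given by density ratios relative to a log-concave measure, and ask to what extent neural networks behave similarly. \citet{oh2026} observes that a single finite-index function can be recovered under mutually singular Gaussian laws. For such a function only one low-dimensional marginal matters. The difficulty with ensembles is cancellation: many simple terms can sum to almost zero under $P_1$ but not under $P_2$.

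In this paper we answer both questions for Gaussian covariates and known $\ell_1$-balls of trees or networks. Suppose that the means are at bounded Mahalanobis distance, that the eigenvalues $\lambda_j$ of $\Sigma_1^{-1}\Sigma_2$ lie in $[1/M,M]$, and that the errors are sub-Gaussian with a known parameter. The results are as follows.
\begin{itemize}
\item Overlap requires $\sum_j|\lambda_j-1|^2$ to be bounded. We show that a bound on $\sum_j|\lambda_j-1|^q$, for \emph{any} finite $q\ge2$, already gives a transfer inequality with constants free of $p$ and of the number of trees or neurons (Theorem \ref{thm:transfer}).

\item Under that bound, for trees of fixed depth and $n\le p\le\exp(n^{o(1)})$, the minimax separation exponent is $1/\max(q,M)$ in the kernel norm of \citet{yan2025}, with a Gaussian kernel of squared bandwidth of order $p$. In $L^2$ it is $1/\max(4,q,2M)$, which is also the minimax exponent for the left side of (\ref{eq:cross}) (Theorem \ref{thm:schatten}). Thus asymptotically singular designs leave the $L^2$ exponent unchanged when $q\le4$ and $M\le2$.

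\item With bounded spectra alone, for networks with $\log n/\log p\to\infty$ and $\log\log n=o(\log p)$, these three rates all equal $\rho^{\{1+o(1)\}\log n/\log p}$, where $\rho=(M-1)/(M+1)$. Constant shifts are detectable at a strictly faster rate, which we determine to the same precision (Theorem \ref{thm:dense}). The autoregressive design above is least favorable, with $\rho=0.3$. In this regime no learner satisfies (\ref{eq:cross}) uniformly for that design.

\item The tests attaining these rates have finite-sample level for arbitrary $P_1$ and $P_2$, and they need no knowledge of $q$, $M$ or the covariances (Theorems \ref{thm:null}--\ref{thm:l2} and Section \ref{sec:dense}).
\end{itemize}

The procedures are assembled from known ideas. These are minimax balancing weights with bias-aware critical values \citep{donoho1994,kallus2020,armstrong2021,hirshberg2021}, polyhedral estimates \citep{juditsky2020}, and tests between the convex cells of a net \citep{birge1983}. \citet{bruns2022} emphasize that assumptions on the outcome can substitute for overlap. What is new here is the proof that good weights and contrasts exist, together with matching lower bounds. The existence proof follows the pattern of analytic interpolation \citep{stein1956}. Related complex-analytic arguments have been used in population recovery \citep{moitra2013,polyanskiy2017}.

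\textit{Notation.} For a measure $Q$, write $Qf=\int f\,dQ$, let $fQ$ be the measure with $Q$-density $f$, and put $\|f\|_Q=\|f\|_{L^2(Q)}$. Let $\Phat_l$ be the empirical measure of the covariates in sample $l$, and set $\Phat=(\Phat_1+\Phat_2)/2$ and $\Pbar=(P_1+P_2)/2$. The Euclidean norm is $\|\cdot\|$, and $\ii=\sqrt{-1}$. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters, but never on $n$, $p$ or the complexity $V$ defined below. The level $\alpha\in(0,1/4)$ is fixed. Suprema and approximate minimizers are taken to be measurable.

\section{Preliminaries}\label{sec:prelim}
This section describes the model and states the inequality that replaces overlap.

For a fixed integer $d\ge1$, let $\Rsc_d$ be the set of functions
\[
f(x)=\int g_t(W_tx)\,d\pi(t),\qquad W_t\in\R^{d\times p},\quad g_t:\R^d\to[-1,1],
\]
where $\pi$ is a probability measure and the integrand is jointly measurable. No smoothness is required. The class $\Rsc_d$ is convex and symmetric. It is preserved by affine changes of variables and by fixing some coordinates. The product of a member of $\Rsc_d$ and a member of $\Rsc_{d'}$ belongs to $\Rsc_{d+d'}$.

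\begin{assumption}\label{assu1}
The functions $m^{(1)},m^{(2)}$ belong to a known convex symmetric class $\Fsc\subset\Rsc_d$, and $\E(|\varepsilon^{(l)}|^2\mid X^{(l)})\le\sigma^2$ for a known $\sigma>0$. For some $V\ge1$,
\[
\E\sup_{f\in\Fsc}\sum_{i=1}^NG_ia_if(x_i)\le V^{1/2}\|a\|\quad\text{for all }N\ge1,\ a\in\R^N,\ x_1,\ldots,x_N\in\R^p,
\]
where the $G_i$ are independent standard normal variables.
\end{assumption}

By Dudley's entropy bound, signed mixtures of total mass at most one over a Vapnik--Chervonenkis class of sets satisfy the last condition, with $V$ proportional to the dimension of that class \citep[Chapter 2]{vdv1996}. This gives the two main examples.

\begin{example}[Boosted trees]\label{ex:tree}
Let $\Tsc_d$ consist of the signed mixtures, of total mass at most one, of indicators of boxes defined by at most $d$ conditions of the form $x_j>b$ or $x_j\le b$. It contains every ensemble of depth-$d$ trees whose absolute leaf values sum to at most one. Here $V\le C\log(2p)$.
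\end{example}

\begin{example}[Shallow networks]\label{ex:net}
Let $\Ssc\subset\Rsc_1$ consist of the signed mixtures, of total mass at most one, of the functions $\one(a^\top x>b)$ with $a\in\R^p$ and $b\in\R$ \citep{barron1993}. It contains every one-hidden-layer logistic network whose output weights have $\ell_1$-norm at most one, whatever its width and inner weights. Here $V\le Cp$.
\end{example}

Balls of any other fixed radius are handled by rescaling the responses.

\begin{assumption}\label{assu2}
The kernel $k$ on $\R^p$ is real, continuous, positive definite and translation invariant, with $k(x,x)=1$.
\end{assumption}

Let $\Hsc$ be the reproducing kernel Hilbert space of $k$, and let $\Pi(Q)=\int k(\cdot,x)\,dQ(x)$. The discrepancies of \citet{yan2025}, which build on \citet{lai2021}, can be written as
\[
\Delta^{(l)}=\big\|\Pi\{(m^{(1)}-m^{(2)})P_l\}\big\|_{\Hsc}^2\quad(l=1,2).
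\]
We call $(\Delta^{(1)}+\Delta^{(2)})^{1/2}$ the kernel norm of $m^{(1)}-m^{(2)}$.

We next describe the covariate distributions used in the power analysis. Fix $M>1$, $B\ge1$ and $q\ge2$. For nondegenerate $P_l=\Nsc(\mu_l,\Sigma_l)$, let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, and put
\[
r_j=\frac{\lambda_j-1}{\lambda_j+1},\qquad\rho=\frac{M-1}{M+1}.
\]
Define two classes of Gaussian pairs:
\begin{align*}
\Gsc&=\Big\{(P_1,P_2):\ \max_j|r_j|\le\rho,\ \ \max_l\|\Sigma_l^{-1/2}(\mu_1-\mu_2)\|^2\le B\Big\},\\
\Gsc_q&=\Big\{(P_1,P_2)\in\Gsc:\ \sum_j|r_j|^q\le B\Big\}.
\end{align*}
Both are symmetric in the two populations. The condition $|r_j|\le\rho$ means that $\lambda_j\in[1/M,M]$, and then $|r_j|$ and $|\lambda_j-1|$ are comparable. The Hellinger affinity of $P_1$ and $P_2$ is at most $\prod_j(1-r_j^2)^{1/4}$. Hence $\Gsc_q$ contains asymptotically singular pairs whenever $q>2$.

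\begin{theorem}\label{thm:transfer}
Let $(P_1,P_2)\in\Gsc_q$.
\begin{enumerate}[(i)]
\item Let $\theta\in(0,1)$ satisfy $\theta\le2/q$ and $\theta<2/M$. For every $\epsilon\in(0,1]$ there is a real function $w$ such that
\[
\|w\|_{P_1}\le C\epsilon^{1-1/\theta},\qquad\sup_{f\in\Rsc_d}|P_2f-P_1(wf)|\le C\epsilon.
\]
\item Let $0<a<\min(2/q,1/M)$ and $0\le b<1-a$. There is a probability measure $P_*$ on $\R^p$ such that
\[
\|f\|_{P_2}\le C\|f\|_{P_1}^{a}\|f\|_{P_*}^{b}\quad\text{for all }f\in\Rsc_d.
\]
\end{enumerate}
The constants depend only on $d,q,M,B$ and the exponents.
\end{theorem}

Part (i) provides a signed substitute for the density ratio. The norm of the true ratio can grow exponentially in a power of $p$, while the bound on $w$ does not involve $p$. Part (ii) with $b=0$ applies to any learner with values in $\Fsc$: an error of order $n^{-c}$ on its own population implies an error of order at most $n^{-ac}$ on the other. The factor involving $P_*$ is what yields the sharp exponent in Section \ref{sec:l2}.

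The idea is to place $P_2$ in an analytic family of complex measures indexed by a strip. On one edge of the strip, the $r_j$ are raised to a power that makes them square summable, so the measures overlap with $P_1$. On the other edge the total variation can be enormous, but every $d$-dimensional marginal has bounded total variation. For the class $\Rsc_d$ this suffices.

\begin{remark}\label{rmk:latent}
Theorem \ref{thm:transfer} extends to covariates that are Gaussian given a latent variable $Z$, provided that $Z$ has the same law in both populations and each conditional pair lies in $\Gsc_q$. For (i), replace the weight $w(X,Z)$ by its conditional expectation given $X$. For (ii), integrate the squared inequality over $Z$ and use H\"older's inequality. Theorems \ref{thm:alt} and \ref{thm:l2} use the design only through Theorem \ref{thm:transfer}, so they extend as well. An example is a common signal with an arbitrary distribution, observed with Gaussian noise whose covariance differs between the populations.
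\end{remark}

\section{Test statistic and finite-sample properties}\label{sec:test}
For $l=1,2$, write $l'=3-l$. The test is constructed in three steps.
\begin{enumerate}[(i)]
\item For $w\in\R^n$, whose entries may be negative, define the imbalance
\[
I_l(w)=\sup_{f\in\Fsc}\bigg\|\frac1n\sum_{i=1}^nf(X_i^{(l)})k(\cdot,X_i^{(l)})-\frac1n\sum_{i=1}^nw_if(X_i^{(l')})k(\cdot,X_i^{(l')})\bigg\|_{\Hsc}.
\]
\item Let $\what^{(l)}$ minimize the convex function
\[
I_l(w)+\frac{\sigma}{n}\bigg\{\frac{2(n+\|w\|^2)}{\alpha}\bigg\}^{1/2},
\]
and let $J_l$ be the minimum value. This step uses only the covariates.
\item Compute
\[
T_l=\bigg\|\frac1n\sum_{i=1}^nY_i^{(l)}k(\cdot,X_i^{(l)})-\frac1n\sum_{i=1}^n\what_i^{(l)}Y_i^{(l')}k(\cdot,X_i^{(l')})\bigg\|_{\Hsc},
\]
and reject $H_0$ if $T_1>J_1$ or $T_2>J_2$.
\end{enumerate}

\begin{theorem}\label{thm:null}
Under Assumptions \ref{assu1} and \ref{assu2}, the test has level at most $\alpha$ for all $n$, $p$, $P_1$ and $P_2$.
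\end{theorem}

Validity is built into the critical value. The substantive point is that the critical value is small even when the samples occupy almost disjoint regions.

\begin{theorem}\label{thm:alt}
Suppose that Assumptions \ref{assu1} and \ref{assu2} hold and that $(P_1,P_2)\in\Gsc_q$. Let $\theta$ be as in Theorem \ref{thm:transfer}(i). The test rejects with probability at least $1-\alpha$ whenever
\[
(\Delta^{(1)}+\Delta^{(2)})^{1/2}\ge C(V/n)^{\theta/2}.
\]
In particular, if $q>\max(2,M)$, a separation of $C(V/n)^{1/q}$ suffices.
\end{theorem}

\begin{remark}
Theorem 4 of \citet{yan2025} guarantees power when (\ref{eq:cross}) holds and, among other conditions, the kernel norm is of larger order than $n^{-1/4}$. For $V=n^{o(1)}$, Theorem \ref{thm:alt} gives a polynomially smaller separation whenever $\max(q,M)<4$. For $q\ge4$, part (b) of the proof of Theorem \ref{thm:schatten} shows that (\ref{eq:cross}) can fail for every learner, even when $m^{(1)}$ is known to be one of two functions. Theorem \ref{thm:alt} still gives a polynomial rate.
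\end{remark}

\section{Alternative test for mean square separation}\label{sec:l2}
In high dimensions the kernel norm can be much smaller than the $L^2$ norm. To detect every difference of a given $L^2$ size, we construct a confidence set for each regression function that is small under both populations. This requires a stronger condition on the errors.

\begin{assumption}\label{assu3}
For $l=1,2$ and all $t\in\R$, $\E\{\exp(t\varepsilon^{(l)})\mid X^{(l)}\}\le\exp(\sigma^2t^2/2)$.
\end{assumption}

For a finite list $h=(h_1,h_2,\ldots)$ of nonzero contrast vectors in $\R^n$, define the seminorm
\[
|y|_h=\max_i\frac{|h_i^\top y|}{t_i\|h_i\|},\qquad t_i=\sigma\{2\log(8i^2/\alpha)\}^{1/2}.
\]
It is zero if the list is empty. Let $\mathbf Y^{(l)}$ be the vector of responses in sample $l$, and let $f(\mathbf X^{(l)})$ be the vector of values of $f$ at its covariates.
\begin{enumerate}[(i)]
\item Using only the covariates, choose a list $h^{(l)}$ that minimizes
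\[
\rad_l(h)=\sup\big\{\|f\|_{\Phat}:\ f\in\Fsc,\ |f(\mathbf X^{(l)})|_h\le1\big\}
\]
to within $1/n$.
\item Form $\Csc_l=\{m\in\Fsc:|\mathbf Y^{(l)}-m(\mathbf X^{(l)})|_{h^{(l)}}\le1\}$. Let $\mhat^{(l)}$ be any element of $\Csc_l$, or zero if $\Csc_l$ is empty.
\item Reject $H_0$ if $\Csc_1\cap\Csc_2=\emptyset$.
\end{enumerate}

\begin{theorem}\label{thm:l2}
Suppose that Assumptions \ref{assu1} and \ref{assu3} hold. The test has level at most $\alpha$ for all $n$, $p$, $P_1$ and $P_2$. If $(P_1,P_2)\in\Gsc_q$ and $0<\vartheta<1/\max(4,q,2M)$, then with probability at least $1-\alpha$,
\[
m^{(l)}\in\Csc_l\quad\text{and}\quad\sup_{m\in\Csc_l}\|m-m^{(l)}\|_{\Pbar}\le C(V/n)^{\vartheta}\quad(l=1,2).
\]
Consequently, the power is at least $1-\alpha$ whenever $\|m^{(1)}-m^{(2)}\|_{\Pbar}>2C(V/n)^{\vartheta}$.
\end{theorem}

\begin{remark}
Inserting the usual in-distribution rate $(V/n)^{1/4}$ into Theorem \ref{thm:transfer}(ii) with $b=0$ gives only exponents below $1/\max(2q,4M)$. The proof of Theorem \ref{thm:l2} instead splits the error into logarithmically many pieces, each satisfying $\|f\|_{P_1}\|f\|_{P_*}\le C(V/n)^{1/2}$. The measure $P_*$ enters only the analysis.
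\end{remark}

\section{Minimax rates in high dimensions}\label{sec:minimax}
Fix $\Fsc$ and a class of pairs $(P_1,P_2)$, and consider all laws with such covariates that satisfy Assumptions \ref{assu1} and \ref{assu3}. Let $\epsilon^*_{\rm ker}$ be the infimum of those $\epsilon$ for which some test has level at most $\alpha$ over this model and power at least $1-\alpha$ whenever $(\Delta^{(1)}+\Delta^{(2)})^{1/2}\ge\epsilon$. Define $\epsilon^*_{L^2}$ in the same way for the alternatives $\|m^{(1)}-m^{(2)}\|_{\Pbar}\ge\epsilon$. Define $\epsilon^*_{\rm shift}$ for the alternatives in which $m^{(2)}-m^{(1)}$ is a constant of absolute value at least $\epsilon$. Finally, let $\epsilon^*_{\rm cross}$ be the infimum of those $\epsilon$ for which some estimator, based on both samples, satisfies $\|\mhat^{(1)}-m^{(1)}\|_{P_2}\le\epsilon$ with probability at least $1-\alpha$ throughout the model.

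In this section $k(x,x')=\exp\{-\|x-x'\|^2/(2\gamma^2)\}$ with $\gamma^2\asymp p$, as in the high-dimensional analysis of \citet{yan2025}.

\subsection{Summable changes in covariance}
\begin{theorem}\label{thm:schatten}
Let $\Fsc\supset\Tsc_1$ satisfy Assumption \ref{assu1} with $V=n^{o(1)}$, and let $p\ge n\to\infty$. Over the class $\Gsc_q$,
\[
\epsilon^*_{\rm ker}=n^{-1/\max(q,M)+o(1)},
\]
and each of $\epsilon^*_{L^2}$ and $\epsilon^*_{\rm cross}$ equals $n^{-1/\max(4,q,2M)+o(1)}$. In particular, this holds for $\Fsc=\Tsc_d$ when $n\le p\le\exp(n^{o(1)})$.
\end{theorem}

The three entries of $\max(4,q,2M)$ have separate origins. The first comes from the size of the class and is present without covariate shift. The second comes from many small changes in variance acting together. The third comes from the tails in a single direction.

\subsection{Bounded spectra}\label{sec:dense}
We now drop the summability condition. Constant shifts then call for a third test. Among $w^{(1)},w^{(2)}\in\R^n$ with $\sum_iw_i^{(2)}=n$, minimize
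\[
\sup_{f\in\Fsc}\bigg|\frac1n\sum_{i=1}^n\big\{w_i^{(2)}f(X_i^{(2)})-w_i^{(1)}f(X_i^{(1)})\big\}\bigg|+\frac\sigma n\bigg\{\frac{2(\|w^{(1)}\|^2+\|w^{(2)}\|^2)}{\alpha}\bigg\}^{1/2}.
\]
Let $J_0$ be the minimum. With the minimizing weights, reject $H_0$ if
\[
T_0=\bigg|\frac1n\sum_{i=1}^n\big\{w_i^{(2)}Y_i^{(2)}-w_i^{(1)}Y_i^{(1)}\big\}\bigg|>J_0.
\]
By Chebyshev's inequality given the covariates, this test has level at most $\alpha/2$ under Assumption \ref{assu1}, for arbitrary $P_1$ and $P_2$.

\begin{theorem}\label{thm:dense}
Suppose that $K_n=\log n/\log p\to\infty$ and $\log\log n=o(\log p)$. Let $\Fsc\supset\Ssc$ satisfy Assumption \ref{assu1} with $V=n^{o(1)}$; the class $\Fsc=\Ssc$ qualifies. Over the class $\Gsc$, each of $\epsilon^*_{\rm ker}$, $\epsilon^*_{L^2}$ and $\epsilon^*_{\rm cross}$ equals
\[
\bigg(\frac{M-1}{M+1}\bigg)^{\{1+o(1)\}K_n},\qquad\text{whereas}\qquad\epsilon^*_{\rm shift}=\bigg(\frac{\sqrt M-1}{\sqrt M+1}\bigg)^{\{2+o(1)\}K_n}.
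\]
The same rates hold when $\Gsc$ is replaced by the single known pair $P_1=\Nsc(0,I_p)$, $P_2=\Nsc(0,\Sigma)$ with $\Sigma_{ij}=\rho^{|i-j|}$.
\end{theorem}

In this range, accuracy $\epsilon$ therefore requires $n=p^{\{1+o(1)\}\log(1/\epsilon)/\log(1/\rho)}$ observations. Constant shifts are easier because each sample needs to be extrapolated only to the geometric mean of the two covariance matrices. For $\rho=0.3$, the two rates are $0.3^{\{1+o(1)\}K_n}$ and $(0.0235\ldots)^{\{1+o(1)\}K_n}$.

\begin{remark}
\citet{yan2025} note that their test detects a fixed mean difference however fast $p$ grows. Theorem \ref{thm:dense} does not contradict this, because their conclusion assumes (\ref{eq:cross}). It shows that the dependence on the dimension resides in that assumption.
\end{remark}

\section{Discussion}
Several limitations should be noted. First, the procedures use the class $\Fsc$ and the bound $\sigma$, and we make no claim that they can be computed efficiently. Whether least squares or boosting attains the rate of Theorem \ref{thm:l2} is not settled here. Second, the power results concern Gaussian covariates and the mixtures in Remark \ref{rmk:latent}. They do not cover general linear transformations of independent components. Third, the minimax rates are determined only up to the $o(1)$ terms in the exponents.

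The restriction to shallow models cannot simply be removed. Let $q>2$, and take $f$ and $(P_1,P_2)$ from part (b) of the proof of Theorem \ref{thm:schatten}. The function $\one(f>P_2f/2)$ is a threshold network with two hidden layers. By Hoeffding's inequality, its mean is $o(1/n)$ under $P_1$ and tends to one under $P_2$. One additional layer thus rules out uniformly consistent comparison over $\Gsc_q$.

\newpage
\begin{appendices}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Technical details}
Put $\delta=(V/n)^{1/2}$. We may assume $\delta\le1/2$, since otherwise the rate statements are trivial.

We use the following facts about harmonic measure \citep[Chapter 4]{ransford1995}. Let $s_0$ be a point of a strip or half-disc. There is a probability measure $\omega$ on the boundary such that
\begin{equation}\label{eq:harm}
\Phi(s_0)=\int\Phi\,d\omega,\qquad\log|\Phi(s_0)|\le\int\log|\Phi|\,d\omega
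\end{equation}
for every bounded holomorphic $\Phi$ that is continuous up to the boundary. For the strip $0<\re s<1$ and $s_0=\theta$, the left and right edges have masses $1-\theta$ and $\theta$. For the upper half-disc of radius $u>1$ and $s_0=\ii$, the arc has mass $(4/\pi)\arctan(1/u)\le2/u$.

We also use standard inequalities for Gaussian and empirical processes \citep{boucheron2013}. Talagrand's inequality is needed in the following form. If $Z=\sup_g|(\Phat_1-P_1)g|$ over a class with $|g|\le1$ and $P_1g^2\le\tau^2$, then
\begin{equation}\label{eq:tal}
Z\le2\E Z+C\{\tau(x/n)^{1/2}+x/n\}\quad\text{with probability at least }1-e^{-x}.
\end{equation}

Fix $\mu\in\R^p$. For $z\in\mathbb C^p$ with $\max_j|z_j|<1$, put $v_j=(1+z_j)/(1-z_j)$, so that $\re v_j>0$. Let $\nu_z$ be the complex measure with density
\[
\prod_j(2\pi v_j)^{-1/2}\exp\{-(x_j-\mu_j)^2/(2v_j)\}.
\]
It has total mass one, and it is a probability measure when $z$ is real. On each set $\max_j|z_j|\le\kappa<1$ these densities have a common integrable majorant. Hence $z\mapsto\nu_zf$ is holomorphic for bounded $f$.

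\begin{lemma}\label{lem:gauss}
\begin{enumerate}[(a)]
\item If $\max_j|z_j|\le\kappa<1$ and $f\in\Rsc_d$, then $|\nu_zf|\le\{(1+\kappa^2)/(1-\kappa^2)\}^{d/2}$.
\item If $u\ge2$, $\max_j|z_j|\le1/(4u)$ and $P=\Nsc(0,I_p)$, then
\[
\|d\nu_z/dP\|_{L^u(P)}\le\exp\{Cu(\|z\|^2+\|\mu\|^2)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to bound the total variation of the image of $\nu_z$ under a matrix $W$ of full row rank with at most $d$ rows. We may take $\mu=0$. The image has Fourier transform $\exp(-t^\top At/2)$, where $A=W\diag(v)W^\top$. Now
\[
\frac{|\im v_j|}{\re v_j}=\frac{2|\im z_j|}{1-|z_j|^2}\le\tau:=\frac{2\kappa}{1-\kappa^2}.
\]
So $\re A$ is positive definite and $-\tau\re A\preceq\im A\preceq\tau\re A$. After a real invertible change of variables, $A=\diag(1+\ii b_j)$ with $|b_j|\le\tau$. By uniqueness of Fourier transforms, the image is then a product of one-dimensional complex Gaussian measures. Its total variation is $\prod_j(1+b_j^2)^{1/4}\le(1+\tau^2)^{d/4}$, which is the stated bound.

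(b) Since the measures are products, we may take $p=1$. Put $y=1-1/v=2z/(1+z)$, so that $u|y|\le4/7$. A Gaussian integral gives
\[
P|d\nu_z/dP|^u=\frac{|1-y|^{u/2}}{(1-u\re y)^{1/2}}\exp\bigg\{\frac{(u-1)^2\mu^2}{2(1-u\re y)}+\frac{(u-1)\mu^2}{2}\bigg\}.
\]
We have
\[
\frac u2\log|1-y|\le-\frac u2\re y+\frac u4|y|^2,\qquad-\frac12\log(1-u\re y)\le\frac u2\re y+u^2|y|^2.
\]
The linear terms cancel, so $\log P|d\nu_z/dP|^u\le Cu^2(|z|^2+\mu^2)$.
\end{proof}

The next lemma treats summable changes and bounded spectra together.

\begin{lemma}\label{lem:path}
Fix $u\ge2$ and put $\beta=1-1/u$. Consider either of the following cases.
\begin{itemize}
\item[\textup{(S)}] $(P_1,P_2)\in\Gsc_q$ and $\kappa=1/(4u)$, and $\theta\in(0,1)$ is fixed with $\theta\le2/q$ and $\beta\theta<1/M$.
\item[\textup{(B)}] $(P_1,P_2)\in\Gsc$ and $\kappa\in(\rho,1)$ is fixed, and $\theta=\log(\kappa/\rho)/\log(4u\sqrt p)$, with $p$ so large that $\theta<1/2$.
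\end{itemize}
Then the following statements hold, with constants independent of $p$.
\begin{enumerate}[(a)]
\item The conclusion of Theorem \ref{thm:transfer}(i) holds.
\item $\|f\|_{P_2}\le C\|f\|_{P_1}^{\beta\theta}$ for all $f\in\Rsc_d$.
\item In case \textup{(S)} with $u>2$, there is a probability measure $P_*$ such that
\[
\|f\|_{P_2}\le C\|f\|_{P_1}^{\beta\theta}\|f\|_{P_*}^{(1-\theta)(1-2/u)}\quad\text{for all }f\in\Rsc_d.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By affine invariance, take $P_1=\Nsc(0,I_p)$ and $P_2=\Nsc(\mu,\diag(\lambda))$ with $\|\mu\|^2\le B$. Let $H=\{j:|r_j|>\kappa\}$. Then $|H|\le B\kappa^{-q}$ in case (S), and $H$ is empty in case (B).

For $j\notin H$ and $0\le\re s\le1$, define
\[
z_j(s)=\sgn(r_j)\,\kappa\,(|r_j|/\kappa)^{s/\theta},
\]
with $z_j(s)=0$ if $r_j=0$. Then $|z_j(s)|\le\kappa$ and $z_j(\theta)=r_j$. On the edge $\re s=1$ we have $\|z(s)\|^2\le B\kappa^{2-q}$ in case (S), because $2/\theta\ge q$. In case (B) we have $|z_j(s)|\le(\rho/\kappa)^{1/\theta}=1/(4u\sqrt p)$ on that edge. In both cases, therefore, $\max_j|z_j(s)|\le1/(4u)$ and $\|z(s)\|\le C$ when $\re s=1$.

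Let $\pi_l$ be the marginal density of $x_H$ under $P_l$. Define a probability density $\pi_*$ and a number $Z$ by
\[
\pi_2=Z\pi_1^{\beta\theta}\pi_*^{1-\beta\theta}.
\]
This is possible because $1/\lambda_j-\beta\theta\ge1/M-\beta\theta>0$ for $j\in H$. Moreover $Z\le C$, since $Z$ is a product of $|H|$ continuous functions of $(\lambda_j,\mu_j)$ on a compact set. If $H$ is empty, omit this factor. Now set
\[
Q_s=\big(Z\pi_1^{\beta s}\pi_*^{1-\beta s}\,dx_H\big)\otimes\nu_{z(s)},
\]
where $\nu_{z(s)}$ acts on the coordinates outside $H$.

For bounded $f$, the function $s\mapsto Q_sf$ is bounded and continuous on the closed strip and holomorphic inside, since $|\pi_1^{\beta s}\pi_*^{1-\beta s}|\le\pi_1+\pi_*$. The first factor of $Q_s$ has modulus $Z\pi_*$ on the left edge and $Z\pi_1(\pi_*/\pi_1)^{1/u}$ on the right edge. Lemma \ref{lem:gauss} therefore gives, for all real $t$,
\begin{equation}\label{eq:edges}
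Q_\theta=P_2,\qquad\sup_{f\in\Rsc_{2d}}|Q_{\ii t}f|\le C,\qquad\|dQ_{1+\ii t}/dP_1\|_{L^u(P_1)}\le C.
\end{equation}

(a) Apply the identity in (\ref{eq:harm}) to $\Phi(s)=\epsilon^{1-s/\theta}Q_sf$, and define
\[
w=\re\int_{\re s=1}\epsilon^{1-s/\theta}\frac{dQ_s}{dP_1}\,d\omega(s).
\]
By (\ref{eq:edges}) and Minkowski's inequality, $\|w\|_{P_1}\le C\epsilon^{1-1/\theta}$. The difference $P_2f-P_1(wf)$ is the real part of the integral of $\Phi$ over the left edge, so its absolute value is at most $C\epsilon$.

(b) Since $|f|\le1$, H\"older's inequality gives
\[
|Q_{1+\ii t}f^2|\le C(P_1|f|^{2/\beta})^\beta\le C(P_1f^2)^\beta.
\]
Also $f^2\in\Rsc_{2d}$, so $|Q_{\ii t}f^2|\le C$. Apply the inequality in (\ref{eq:harm}) to $\Phi(s)=Q_sf^2$.

(c) We improve the bound on the left edge by a second continuation. Fix $t$ and $x_H$, write $z=z(\ii t)$ and $g=f^2(x_H,\cdot)$, and consider
\[
\Psi(\xi)=\nu_{\re z+\xi\im z}\,g,\qquad|\xi|\le u.
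\]
Each coordinate of $\re z+\xi\im z$ has modulus at most $\kappa+1/4\le1/2$, so $|\Psi|\le C$ by Lemma \ref{lem:gauss}(a). We have $\Psi(\ii)=\nu_zg$. For real $\xi$, $\Psi(\xi)$ is the mean of $g$ under a probability measure.

Let $\nu^t$ be the mixture of these probability measures with respect to the harmonic measure of the upper half-disc at $\ii$, restricted to $[-u,u]$ and normalized. It does not depend on $f$ or $x_H$. By (\ref{eq:harm}), Jensen's inequality and $0\le g\le1$,
\[
|\nu_zg|\le C(\nu^tg)^{1-2/u}.
\]
Integrating over $x_H$ and using concavity gives $|Q_{\ii t}f^2|\le C\{(\pi_*\otimes\nu^t)f^2\}^{1-2/u}$.

Let $P_*$ be the mixture of the measures $\pi_*\otimes\nu^t$ with respect to the normalized harmonic measure on the left edge of the strip. Repeating the proof of (b) with this bound, and using Jensen's inequality in $t$, yields
\[
P_2f^2\le C(P_1f^2)^{\beta\theta}(P_*f^2)^{(1-\theta)(1-2/u)}.\qedhere
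\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Part (i) is Lemma \ref{lem:path}(a) in case (S) with $u=2$. For part (ii), choose $\theta$ with $a<\theta<\min(2/q,1/M,1-b)$. Then choose $u>2$ so large that $\beta\theta\ge a$ and $(1-\theta)(1-2/u)\ge b$. Apply Lemma \ref{lem:path}(c), noting that all the norms are at most one.
\end{proof}

\begin{lemma}\label{lem:emp}
Under Assumption \ref{assu1}, for every $w\in L^2(P_l)$,
\[
\E\sup_{f\in\Fsc}|(\Phat_l-P_l)(wf)|\le C\delta\|w\|_{P_l},\qquad\E\sup_{f\in\Fsc}|(\Phat_l-P_l)f^2|\le C\delta.
\]
For every probability measure $Q$ and $\eta\in(0,1]$, the class $\Fsc$ is covered by at most $\exp(CV/\eta^2)$ balls of radius $\eta$ in $L^2(Q)$. If Assumption \ref{assu2} also holds, then
\[
\E\sup_{f\in\Fsc}\|\Pi\{wf(\Phat_l-P_l)\}\|_\Hsc\le C\delta\|w\|_{P_l}.
\]
\end{lemma}

\begin{proof}
The first bound follows from Gaussian symmetrization and Assumption \ref{assu1} with $a_i=w(X_i^{(l)})$. The second follows from symmetrization and the contraction principle.

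By the law of large numbers, a finite $\eta$-separated subset of $\Fsc$ in $L^2(Q)$ is $\eta/2$-separated for some empirical measure. Sudakov's minoration then bounds the logarithm of its size by $CV/\eta^2$.

For the last bound, functions $g,g'$ in the unit ball of $\Hsc$ are bounded by one. Thus $(fg-f'g')^2\le2(f-f')^2+2(g-g')^2$. The Sudakov--Fernique inequality gives
\[
\E\sup_{f\in\Fsc}\Big\|\sum_iG_ia_if(x_i)k(\cdot,x_i)\Big\|_\Hsc\le\sqrt2\,(V^{1/2}+1)\|a\|,
\]
and symmetrization completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Let
\[
N_l=\frac1n\sum_i\varepsilon_i^{(l)}k(\cdot,X_i^{(l)})-\frac1n\sum_i\what_i^{(l)}\varepsilon_i^{(l')}k(\cdot,X_i^{(l')}).
\]
Given the covariates, the mean of $\|N_l\|_\Hsc^2$ is at most $\sigma^2(n+\|\what^{(l)}\|^2)/n^2$. By Markov's inequality, $I_l(\what^{(l)})+\|N_l\|_\Hsc\le J_l$ with probability at least $1-\alpha/2$. Since $m^{(l')}\in\Fsc$, on this event
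\begin{equation}\label{eq:T}
\Big|T_l-\big\|\Pi\{(m^{(l)}-m^{(l')})\Phat_l\}\big\|_\Hsc\Big|\le J_l.
\end{equation}
Under $H_0$ this says that $T_l\le J_l$. Take a union bound over $l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alt}]
By symmetry, assume $\Delta^{(2)}\ge\Delta^{(1)}$. By Bochner's theorem, there is a probability measure $\Lambda$ such that
\[
\|\Pi(Q)\|_\Hsc^2=\int\big[\{Q\cos(t^\top\cdot)\}^2+\{Q\sin(t^\top\cdot)\}^2\big]\,d\Lambda(t)
\]
for every finite signed measure $Q$. If $f\in\Fsc$, then $f\cos(t^\top\cdot)$ and $f\sin(t^\top\cdot)$ belong to $\Rsc_{d+1}$. Take $w$ from Theorem \ref{thm:transfer}(i), applied to $\Rsc_{d+1}$ with $\epsilon=\delta^\theta$. It satisfies
\[
\sup_{f\in\Fsc}\|\Pi(fP_2-wfP_1)\|_\Hsc\le C\delta^\theta,\qquad\delta\|w\|_{P_1}\le C\delta^\theta.
\]
Using $w_i=w(X_i^{(1)})$ as a candidate in the definition of $J_2$, Lemma \ref{lem:emp} gives
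\[
\E J_2\le C\delta^\theta+C\delta(1+\|w\|_{P_1})\le C\delta^\theta.
\]
In addition, $\E\|\Pi\{(m^{(2)}-m^{(1)})(\Phat_2-P_2)\}\|_\Hsc\le2n^{-1/2}$. By Markov's inequality and (\ref{eq:T}), with probability at least $1-\alpha$,
\[
T_2-J_2\ge(\Delta^{(2)})^{1/2}-C\delta^\theta.
\]
The right side is positive if the constant in the theorem is large enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:l2}]
Given the covariates, Assumption \ref{assu3} implies that $m^{(l)}\notin\Csc_l$ has probability at most
\[
\sum_i2e^{-t_i^2/(2\sigma^2)}\le\alpha\pi^2/24.
\]
Both sets therefore contain their targets with probability at least $1-5\alpha/6$. This proves the statement on the level.

If $m^{(l)}$ and $m$ belong to $\Csc_l$, then $f=(m-m^{(l)})/2$ belongs to $\Fsc$ and $|f(\mathbf X^{(l)})|_{h^{(l)}}\le1$. By Lemma \ref{lem:emp}, outside an event of probability $\alpha/18$ we have $|\|f\|_{\Phat}-\|f\|_{\Pbar}|\le C\delta^{1/2}$ for all $f\in\Fsc$. Hence
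\[
\|m-m^{(l)}\|_{\Pbar}\le2\inf_h\rad_l(h)+C\delta^{1/2}.
\]
By symmetry, it remains to exhibit one list $h$ such that, outside an event of probability $\alpha/18$,
\begin{equation}\label{eq:goal}
f\in\Fsc,\ |f(\mathbf X^{(1)})|_h\le1\quad\Longrightarrow\quad\|f\|_{\Pbar}\le C\delta^{2\vartheta}.
\end{equation}
This list may depend on $P_1$ and $P_2$.

\emph{The contrasts.} Choose $a$ with $2\vartheta<a<\min(1/2,2/q,1/M)$, and take $P_*$ from Theorem \ref{thm:transfer}(ii) with $b=a$. Put $Q=(P_1+P_2+P_*)/3$. Let $\eta_j=2^{-j}$ and $\delta_j=\delta/\eta_j$ for $j=0,\ldots,L$, where $L$ is the first index with $\eta_L\le\delta^{1/2}$.

At level $j$, cover $\Fsc$ by at most $\exp(CV/\eta_j^2)$ nonempty cells, each the intersection of $\Fsc$ with an $L^2(Q)$-ball of radius $\eta_j$. Every cell $D$ is convex. Let $g_D$ be the element of smallest norm in its $L^2(P_1)$-closure, and put $\tau_D=\|g_D\|_{P_1}$. We may take $|g_D|\le1$, and the projection theorem gives
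\begin{equation}\label{eq:proj}
P_1(g_Df)\ge\tau_D^2\quad\text{for all }f\in D.
\end{equation}
Let $h$ list the nonzero vectors $g_D(\mathbf X^{(1)})$ in order of increasing level. A contrast at level $j$ then has threshold $t_i\le CV^{1/2}/\eta_j$. So $|f(\mathbf X^{(1)})|_h\le1$ implies, for every cell at level $j$,
\begin{equation}\label{eq:feas}
|\Phat_1(g_Df)|\le C\delta_j\|g_D\|_{\Phat_1}.
\end{equation}

\emph{Concentration.} Apply (\ref{eq:tal}), together with Lemma \ref{lem:emp}, to the classes $\{g_Df:f\in\Fsc\}$ and $\{g_D^2\}$. Take $x=C'V/\eta_j^2$ with $C'$ large, and use a union bound over cells and levels. Outside an event of probability $\alpha/18$, every cell at every level $j$ satisfies
\begin{equation}\label{eq:conc}
\sup_{f\in\Fsc}|(\Phat_1-P_1)(g_Df)|\le C(\tau_D\delta_j+\delta_j^2),\qquad\|g_D\|_{\Phat_1}\le C(\tau_D+\delta_j).
\end{equation}

\emph{Decomposition.} Let $f$ satisfy the premise of (\ref{eq:goal}), and let $D$ be a cell at level $j$ that contains it. By (\ref{eq:proj})--(\ref{eq:conc}), $\tau_D^2\le C(\tau_D\delta_j+\delta_j^2)$, so $\tau_D\le C\delta_j$. Thus there are $f_j\in\Fsc$ with
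\begin{equation}\label{eq:chain}
\|f_j\|_{P_1}\le C\delta/\eta_j,\qquad\|f-f_j\|_Q\le2\eta_j\qquad(j=0,\ldots,L).
\end{equation}
Taking $j=L$ gives $\|f\|_{P_1}\le C\delta^{1/2}$.

Put $f_{-1}=0$. Each function $(f_j-f_{j-1})/2$ belongs to $\Fsc$. Its $L^2(P_1)$-norm is at most $C\delta/\eta_j$, and its $L^2(P_*)$-norm is at most $C\eta_j$. By Theorem \ref{thm:transfer}(ii), its $L^2(P_2)$-norm is at most $C\delta^a$. Therefore
\[
\|f\|_{P_2}\le C(L+1)\delta^a+C\delta^{1/2}\le C\delta^{2\vartheta},
\]
which proves (\ref{eq:goal}). The statement on power follows from the triangle inequality.
\end{proof}

The lower bounds use independent $\Nsc(0,\sigma^2)$ errors and a fixed pair $(P_1,P_2)$. The Kullback--Leibler divergence between the data laws with regression functions $(f_1,f_2)$ and $(g_1,g_2)$ is
\begin{equation}\label{eq:kl}
\frac{n}{2\sigma^2}\big(\|f_1-g_1\|_{P_1}^2+\|f_2-g_2\|_{P_2}^2\big).
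\end{equation}
Call two data laws, or mixtures of them, \emph{indistinguishable} if their total variation distance is at most $1/4$. By Pinsker's inequality, this holds when (\ref{eq:kl}) is at most $1/8$. The two error probabilities of any test then sum to at least $3/4>2\alpha$. Consequently, if $(0,0)$ and $(f,0)$ are indistinguishable, then
\begin{equation}\label{eq:lower}
\epsilon^*_{\rm ker}\ge\|\Pi(fP_2)\|_\Hsc,\qquad\min(\epsilon^*_{L^2},\epsilon^*_{\rm cross})\ge\|f\|_{P_2}/2.
\end{equation}
The second bound also applies to a mixture over functions $f$ with a common norm. For the Gaussian kernel and a probability measure $Q$ with finite second moments, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\|\Pi(Q)\|_\Hsc^2\ge\exp\{-\tr\cov(Q)/\gamma^2\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:schatten}]
The upper bounds follow from Theorems \ref{thm:null}--\ref{thm:l2}. For the lower bounds, take $P_1=\Nsc(0,I_p)$ and consider four constructions. In each, $c>0$ is sufficiently small and $f\in\Tsc_1$.

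(a) Take $P_2=P_1$ and $f\equiv cn^{-1/2}$. By (\ref{eq:kl})--(\ref{eq:jensen}), $\epsilon^*_{\rm ker}$ is at least of order $n^{-1/2}$.

(b) Let $q>2$. Obtain $P_2$ from $P_1$ by changing the first $n$ variances to $1+cn^{-1/q}$. This pair belongs to $\Gsc_q$. Put
\[
f(x)=\frac cn\sum_{j=1}^n\{\one(x_j>1)-P_1(x_j>1)\}.
\]
Then $\|f\|_{P_1}^2\le c^2/n$, while $P_2f\asymp n^{-1/q}$ and $\|f-P_2f\|_{P_2}\le n^{-1/2}$. Hence
\[
\|\Pi(fP_2)\|_\Hsc\ge(P_2f)\|\Pi(P_2)\|_\Hsc-n^{-1/2}.
\]
By (\ref{eq:lower}) and (\ref{eq:jensen}), all three rates are at least of order $n^{-1/q}$.

(c) Obtain $P_2$ by changing only the first variance to $M$. This pair belongs to $\Gsc_q$ because $B\ge1$. Let $f=\one(x_1>t)$, where $P_1f=c/n$. Then $t^2=\{2+o(1)\}\log n$, so $P_2f=n^{-1/M+o(1)}$. Under $P_2$, the conditional second moment of $x_1-t$ given $x_1>t$ is at most $M$. Applying (\ref{eq:jensen}) to the conditional law shows that $\|\Pi(fP_2)\|_\Hsc\ge n^{-1/M+o(1)}$. Also $\|f\|_{P_2}=n^{-1/(2M)+o(1)}$. Now use (\ref{eq:lower}).

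(d) This is the usual sparse mixture; compare \citet{ingster2010}. Take $P_2=P_1$ and $N=\lfloor\sqrt n\rfloor$. Split the first $N^2$ coordinates into $N$ blocks of size $N$. Independently for each block $b$, draw a uniform coordinate $j_b$ in that block and a uniform sign $s_b$. Put
\[
f(x)=\frac cN\sum_{b=1}^Ns_b\{\one(x_{j_b}>0)-\one(x_{j_b}\le0)\}.
\]
Then $\|f\|_{P_2}=cN^{-1/2}\asymp n^{-1/4}$. For an independent copy $f'$ we have $P_1(f^2f'^2)\le3c^4/N^2$. Use $e^y\le1+y+y^2$ for $|y|\le1$, and $n\le4N^2$. The chi-squared divergence of the mixture of the laws $(f,0)$ from the law $(0,0)$ then satisfies
\[
1+\chi^2=\E\big(P_1e^{ff'/\sigma^2}\big)^n\le e^{12c^4/\sigma^4}\bigg\{1+\frac{\cosh(4c^2/\sigma^2)-1}{N}\bigg\}^N\le\frac54.
\]
The two laws are indistinguishable, so $\epsilon^*_{L^2}$ and $\epsilon^*_{\rm cross}$ are at least of order $n^{-1/4}$.

Taking the largest of the applicable bounds proves the theorem.
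\end{proof}

The lower bounds of Theorem \ref{thm:dense} use radial networks that are extremely flat on a sphere. Write $z(y)=(y-1)/(y+1)$ for $y\ge0$.

\begin{lemma}\label{lem:radial}
Let $S(x)=x^\top Ax$, where $A$ is positive semidefinite, and let $K\ge1$. Let $b$ be holomorphic near the disc $|z|\le1+1/K$, real on its real diameter, and bounded by $C_0\ge1$ on that disc. There is a $c>0$, depending only on $C_0$, such that
\[
x\mapsto cK^{-3}\int_1^{S(x)}b\{z(y)\}(1+y)^{-3/2}\,dy
\]
belongs to $\Ssc$.
\end{lemma}

\begin{proof}
Define the Hermite polynomials by $\sum_jH_j(y)t^j/j!=e^{2yt-t^2}$, and let
\[
\psi_j(y)=(2^jj!\sqrt\pi)^{-1/2}H_j(y)e^{-y^2/2}
\]
be the orthonormal Hermite functions. If $a\sim\Nsc(0,A)$, then $a^\top x\sim\Nsc(0,S)$ with $S=S(x)$, and
\[
\E\exp\{2ta^\top x-t^2-(a^\top x)^2/2\}=(1+S)^{-1/2}\exp\{t^2z(S)\}.
\]
Comparing coefficients of $t^{2j}$ gives
\[
\E\psi_{2j}(a^\top x)=\pi^{-1/4}\bigg\{4^{-j}\binom{2j}{j}\bigg\}^{1/2}(1+S)^{-1/2}z(S)^j.
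\]
The recurrences for $\psi_j'$ and $y\psi_j$ give
\[
\int|\psi_j'|\,dy\le\bigg\{\pi\int(1+y^2)(\psi_j')^2\,dy\bigg\}^{1/2}\le C(j+1).
\]
Also $\psi_j(y)=\int\psi_j'(t)\one(y>t)\,dt$ and $4^{-j}\binom{2j}{j}\ge1/(2j+1)$. It follows that $(1+S)^{-1/2}z(S)^j\in C(j+1)^2\Ssc$.

The substitution $1+y=(1+S)/t^2$ yields
\[
\int_S^\infty b\{z(y)\}(1+y)^{-3/2}\,dy=(1+S)^{-1/2}\Phi\{z(S)\},\qquad\Phi(z)=2\int_0^1b(1-t^2+t^2z)\,dt.
\]
By convexity of the disc, $\Phi$ is holomorphic and bounded by $2C_0$ on $|z|\le1+1/K$. Its Taylor coefficients are real, and the $j$th has absolute value at most $2C_0(1+1/K)^{-j}$. Since $\sum_j(j+1)^2(1+1/K)^{-j}\le CK^3$, the integral from $S$ to $\infty$ belongs to $CK^3\Ssc$. The integral from $1$ to $\infty$ is a constant of absolute value at most $2C_0$, and $1\in\Ssc$. Subtracting proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
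Put $\rho_0=(\sqrt M-1)/(\sqrt M+1)$. The matrix $(\rho^{|i-j|})$ is Toeplitz with symbol $(1-\rho^2)/(1-2\rho\cos t+\rho^2)$, whose range is $[1/M,M]$. Its eigenvalues therefore lie in that interval. By Szeg\H{o}'s theorem, their empirical distribution converges to the law of the symbol at a uniform $t$ \citep[Chapter 5]{grenander1958}. The autoregressive pair thus belongs to $\Gsc$. It suffices to prove the upper bounds over $\Gsc$ and the lower bounds for that pair.

\emph{Upper bounds for the first three rates.} Use case (B) of Lemma \ref{lem:path}, in which
\[
\delta^\theta=(\rho/\kappa)^{\{1+o(1)\}K_n}.
\]
The proof of Theorem \ref{thm:alt}, with Lemma \ref{lem:path}(a) in place of Theorem \ref{thm:transfer}(i), gives $\epsilon^*_{\rm ker}\le C\delta^\theta$.

In the proof of Theorem \ref{thm:l2}, take $Q=\Pbar$. The derivation of (\ref{eq:chain}) and of $\|f\|_{P_1}\le C\delta^{1/2}$ is unchanged. Choose $j\le L$ with $\eta_j\asymp\delta^{\beta\theta}$, and apply Lemma \ref{lem:path}(b) to $f_j$. This gives
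\[
\|f\|_{P_2}\le C\eta_j+C(\delta/\eta_j)^{\beta\theta}\le C\delta^{\beta\theta(1-\beta\theta)}.
\]
Since $\theta\to0$, both $\epsilon^*_{L^2}$ and $\epsilon^*_{\rm cross}$ are at most $(\rho/\kappa)^{\{\beta+o(1)\}K_n}$. The fixed numbers $\kappa$ and $\beta$ may be taken arbitrarily close to one, which proves these upper bounds.

\emph{Upper bound for constant shifts.} Choose affine coordinates in which $\mu_1=0$, $\Sigma_1=\diag(\lambda_j^{-1/2})$ and $\Sigma_2=\diag(\lambda_j^{1/2})$. Put $e_j=z(\sqrt{\lambda_j})$, so that $|e_j|\le\rho_0$. Fix $\kappa\in(\rho_0,1)$ and set $R=\kappa/\rho_0>1$. For $|\zeta|\le R$, let $Q_\zeta=\nu_{\zeta e}$ with mean zero. Its covariance is $\Sigma_l$ at $\zeta=(-1)^l$. By Lemma \ref{lem:gauss}(a), $|Q_\zeta f|\le C$ for all $f\in\Fsc$.

Let $\Gamma_l$ be the circle of radius $p^{-1/2}$ about $(-1)^l$. Let $\zeta\in\Gamma_l$, and standardize $P_l$. The measure $Q_\zeta$ then has variances $1+O(p^{-1/2})$ and a mean of squared norm at most $B$. By Lemma \ref{lem:gauss}(b), $\|dQ_\zeta/dP_l\|_{P_l}\le C$ for large $p$.

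Fix $\tau\in(0,1)$, put $K=\lfloor(1-\tau)K_n\rfloor$, and define
\[
b(\zeta)=\frac{R^2(\zeta^2-1)}{R^4-\zeta^2}.
\]
This function has modulus one on $|\zeta|=R$, and its only zeros are $\pm1$. Let $c_K$ be the residue of $b^{-K}$ at $1$. For real $y$, the number $b(\ii y)$ is negative, with modulus at most $(1+y^2)/R^2$. Integrating $b^{-K}$ around the right half-disc therefore gives, for large $K$,
\[
|c_K|\ge\frac{R^{2K}}{2\pi}\int_{-R}^R(1+y^2)^{-K}\,dy-\frac R2\ge cK^{-1/2}R^{2K}.
\]
Define
\[
w_l=\re\frac{(-1)^l}{2\pi\ii\,c_K}\oint_{\Gamma_l}\frac{dQ_\zeta}{dP_l}\,b(\zeta)^{-K}\,d\zeta\quad(l=1,2).
\]
Since $Q_\zeta$ has mass one, $P_2w_2=1$. By the residue theorem, for all $f\in\Fsc$,
\[
|P_2(w_2f)-P_1(w_1f)|\le\frac1{2\pi|c_K|}\bigg|\oint_{|\zeta|=R}(Q_\zeta f)\,b(\zeta)^{-K}\,d\zeta\bigg|\le CK^{1/2}R^{-2K}.
\]
On $\Gamma_l$ we have $|b|\ge cp^{-1/2}$. Hence $\|w_l\|_{P_l}\le(Cp)^{K/2}$, and $\delta\|w_l\|_{P_l}\le n^{-\tau/2+o(1)}$.

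In particular, $\Phat_2w_2\ge1/2$ with probability tending to one. Use $w_i^{(l)}=w_l(X_i^{(l)})/\Phat_2w_2$ as a candidate in the definition of $J_0$. By Lemma \ref{lem:emp} and Markov's inequality,
\[
J_0\le CK^{1/2}R^{-2K}+n^{-\tau/3}
\]
with probability tending to one, uniformly over $\Gsc$. The second term is negligible because $R^{-2K}=n^{-o(1)}$. If $m^{(2)}-m^{(1)}\equiv s$, Chebyshev's inequality gives $T_0\ge|s|-J_0$ with probability at least $1-\alpha/2$. Thus
\[
\epsilon^*_{\rm shift}\le(\rho_0/\kappa)^{\{2(1-\tau)+o(1)\}K_n}.
\]
Now take $\tau$ arbitrarily small and $\kappa$ arbitrarily close to one.

\emph{Lower bounds.} Fix $0<\tau<(M-1)/3$. By Szeg\H{o}'s theorem, for large $p$ the matrix $\Sigma$ has $N\ge cp$ eigenvalues in $[M-\tau,M]$. Let $\lambda$ be their average. Let $S(x)$ be $1/N$ times the squared norm of the projection of $x$ onto the span of the corresponding eigenvectors. Then $P_1S=1$ and $P_2S=\lambda$. Bernstein's inequality for weighted chi-squared variables gives
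\begin{equation}\label{eq:shell}
P_l|S-P_lS|^{2j}\le(Cj/N)^j\qquad(1\le j\le N).
\end{equation}
Let $K$ now be the smallest odd integer exceeding $(1+\tau)K_n$. Since $\log K=o(\log p)$,
\begin{equation}\label{eq:small}
\{C(K+1)/N\}^{K+1}=o(1/n).
\end{equation}
Define
\[
b_1(y)=\frac{y-1}{y+1},\qquad b_2(y)=\frac{y-1}{y+1}\cdot\frac{y-\lambda}{y+\lambda},\qquad\varphi_j(s)=cK^{-3}\int_1^sb_j(y)^K(1+y)^{-3/2}\,dy.
\]
In terms of $z=z(y)$ and $t=z(\lambda)\le\rho$, we have $b_1=z$ and $b_2=z(z-t)/(1-tz)$. For large $K$, both have modulus at most $1+C/K$ on $|z|\le1+1/K$. Their $K$th powers are therefore bounded there, and Lemma \ref{lem:radial} shows that $f_j=\varphi_j(S)$ belongs to $\Ssc$ for $j=1,2$. Moreover, for $s\ge0$,
\[
|\varphi_j(s)|\le|s-1|^{K+1},\qquad|\varphi_2(s)-\varphi_2(\lambda)|\le|s-\lambda|^{K+1}.
\]
By (\ref{eq:shell}) and (\ref{eq:small}),
\begin{equation}\label{eq:flat}
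\|f_1\|_{P_1}^2+\|f_2\|_{P_1}^2+\|f_2-\varphi_2(\lambda)\|_{P_2}^2=o(1/n).
\end{equation}

It follows that $(0,0)$ and $(f_1,0)$ are indistinguishable. Since $K$ is odd, $f_1\ge0$. The event $\{S\ge M-2\tau\}$ has $P_2$-probability tending to one, and on it
\[
f_1\ge cK^{-3}b_1(M-3\tau)^K.
\]
As $0\le k\le1$, (\ref{eq:jensen}) shows that $\|\Pi(f_1P_2)\|_\Hsc$ is at least a constant multiple of this bound. The same is true of $\|f_1\|_{P_2}$. Apply (\ref{eq:lower}), and note that $b_1(M-3\tau)\to\rho$ as $\tau\to0$. This proves the lower bounds for the first three rates.

Finally, by (\ref{eq:kl}) and (\ref{eq:flat}), the null pair $(f_2,f_2)$ is indistinguishable from the pair of constants $(0,\varphi_2(\lambda))$, both of which belong to $\Ssc$. The function $b_2$ has constant sign on $(1,\lambda)$ and a bounded derivative, and $|b_2(\sqrt\lambda)|=z(\sqrt\lambda)^2$. Restricting the integral to an interval of length $1/K$ about $\sqrt\lambda$ gives
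\[
\epsilon^*_{\rm shift}\ge|\varphi_2(\lambda)|\ge cK^{-4}z(\sqrt{M-\tau})^{2K}.
\]
Since $z(\sqrt{M-\tau})\to\rho_0$ as $\tau\to0$, the proof is complete.
\end{proof}
\end{appendices}

\newpage
\end{document}
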